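\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A two-source barrier for the weighted Group Lasso with general lead field matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far recovery guarantees for the weighted Group Lasso can be extended beyond a single source. For groups of fixed size $d\ge2$ and every $k\ge2$, we construct a matrix with $O(k\log k)$ rows for which the plain $\ell_1$ penalty recovers every source with $k$ active groups from exact data. Yet every weighted Group Lasso, with an arbitrary injective weight matrix on each group, fails for some source with two active groups. The order $k\log k$ is optimal. The $\ell_1$ null space constant of the example can be any number between $1/\sqrt d$ and $1$, and the limit $1/\sqrt d$ is also optimal. The example comes from a rigidity theorem: a matrix can force every group-separable norm that recovers all two-group sources to be nearly proportional, on most groups, to a prescribed norm. Our matrices are abstract and are not derived from a head model.
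\end{abstract}

\section{Introduction}

In electroencephalography (EEG) one records the electric potential on the scalp and seeks the currents that produced it. The currents are modelled as dipoles, and the potential depends linearly on their moments through Poisson's equation. With $m$ electrodes and $n$ candidate positions, this gives a system
\[
Ax=\sum_{g}A_gx_g=b,\qquad A\in\R^{m\times dn}.
\]
Here $A$ is the lead field matrix and $x_g\in\R^d$ is the moment at position, or group, $g$. In EEG, $d=3$.

A componentwise $\ell_1$ penalty favours moments along the coordinate axes, and an unweighted penalty favours shallow positions. To remove both biases, Elvetun, Nielsen and Sudheer \cite{ENS} choose a matrix $B$ and solve
\begin{equation}\label{eq:lasso}
\min_x\Big\{\frac12\|BAx-Bb\|^2+\alpha\sum_g\|W_gx_g\|\Big\}
\end{equation}
with $W_g=BA_g$. Their analysis applies to general matrices $A$. They show that the associated pursuit problem recovers every single-group source, provided that the columns of $BA$ from any two groups are linearly independent. For several sources they need a strong disjointness assumption. They also observe numerically that the choice of $B$ matters.

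This suggests that better weights might replace the disjointness assumption. Suppose that $A$ is good enough for some convex penalty to recover many sources. Can the weights be chosen so that the Group Lasso recovers at least all pairs? We show that the answer is no, even when the $W_g$ are arbitrary injective matrices chosen with full knowledge of $A$. Our results on recovery from exact data, for fixed $d\ge2$, are as follows.
\begin{itemize}
\item For any norm $N$ on $\R^d$, there is a matrix with $O(k\log k)$ rows for which $\sum_gN(x_g)$ recovers all $k$-group sources, while every separable penalty that recovers all two-group sources is close to a multiple of $N$ on most groups (Theorem~\ref{thm:rigid}).
\item In particular, the $\ell_1$ penalty can recover any $k$ dipoles, of any orientations, while no weighted Group Lasso recovers all pairs. This can happen with an $\ell_1$ null space constant $\rho<1$ exactly when $\rho>1/\sqrt d$ (Corollary~\ref{cor:main}).
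\item If some separable penalty recovers all $k$-group sources, then some weighted Group Lasso recovers all sources with $\lfloor ke^{-Cm/k}\rfloor$ groups. Hence $k\log k$ is the optimal order above. For $d\ge3$ this bound is sharp up to constants (Theorems~\ref{thm:pos} and~\ref{thm:sharp}).
\end{itemize}
The obstruction persists for \eqref{eq:lasso} for every $\alpha>0$. Under the disjointness assumption, on the other hand, we prove the regularized several-source theorem left open in \cite{ENS}.

\section{Theoretical background}

\subsection{The choice of penalty and weights}

The Group Lasso is due to Yuan and Lin \cite{YL}, and the case $B=I$ of \eqref{eq:lasso} to Simon and Tibshirani \cite{ST}. Its advantages over the Lasso under isometry conditions are established in \cite{EM,HZ}. For matrices of the form $A_0\otimes I_d$, van den Berg and Friedlander \cite{BF} gave individual sources that one of the two unweighted penalties recovers and the other does not. For uniform recovery with such matrices, the two penalties are equivalent \cite{LL}.

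The question of how to select $B$ is raised in \cite{ENS2}. For scalar sources, weighted recovery is studied in \cite{JN}, and \cite{KKMR} shows that a good rescaling can succeed where normalizing the columns fails. Several negative results are related to ours. Mendelson \cite{Men} showed that column-normalized heavy-tailed matrices can fail for $2$-sparse vectors. Cahill, Chen and Wang \cite{CCW} constructed matrices with the null space property that no row operations turn into restricted isometries. Kelner et al.\ \cite{KKMR2} found correlated Gaussian designs that defeat all invertibly preconditioned Lasso programs.

To the best of our knowledge, no matrix was known on which one separable penalty recovers many groups while all weighted Group Lasso penalties fail at two. There is no scalar analogue, since all norms on $\R$ are proportional.

\subsection{Tools}

We use the Chernoff bounds, John's theorem and the following facts. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\Gamma$ is a matrix with $m$ rows and independent standard Gaussian entries.
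\begin{itemize}
\item[(T1)] Let $V$ be a set of unit vectors and $w(V)=\E\sup_{y\in V}(z,y)$, with $z$ standard Gaussian. Then $\inf_{y\in V}\|\Gamma y\|>m/\sqrt{m+1}-w(V)-u$ with probability at least $1-e^{-u^2/2}$ (Gordon's theorem, \cite[Theorem 9.21]{FR}).
\item[(T2)] If $\Gamma$ has $r$ columns, then $\|\Gamma\|\le\sqrt m+\sqrt r+u$ with probability at least $1-e^{-u^2/2}$ \cite[Theorem 9.26]{FR}.
\item[(T3)] For $r$ independent, identically distributed points in $\R^m$, the largest difference between the empirical and the true measure of a slab has expectation $O(\sqrt{m/r})$. This is \cite[Theorem 8.3.23]{Ver}, since slabs have VC dimension $O(m)$.
\item[(T4)] If $\ell_1$ minimization with an $m\times n$ matrix recovers all $2s$-sparse vectors, then $n\le4s\cdot9^{m/s}$ \cite[Theorem 10.11]{FR}.
\end{itemize}

\section{Analysis}

We consider the pursuit problem
\begin{equation}\label{eq:pursuit}
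\min_xR(x)\quad\text{subject to}\quad Ax=Ax^*,
\end{equation}
with the following conventions.
\begin{itemize}
\item $A$ has $n$ groups of $d$ columns and a non-trivial null space. For a set $S$ of groups, $x_S$ is the restriction of $x$ to $S$.
\item $R$ is a \emph{separable penalty}: $R(x)=\sum_gR_g(x_g)$, where each $R_g$ is a norm. If all $R_g$ equal $N$, we write $R(x)=\|x\|_N$.
\item $R$ is a \emph{weighted Group Lasso penalty} if $R_g(u)=\|W_gu\|$ with injective matrices $W_g$.
\item $R$ has \emph{order $k$} if every $x^*$ with at most $k$ active groups is the unique solution of \eqref{eq:pursuit}.
\end{itemize}
This includes $W_g=BA_g$ for every $B$ satisfying the independence assumption of \cite{ENS}. Their constraint $BAx=BAx^*$ can only enlarge the feasible set, so our negative results apply to it.

The penalty $R$ has order $k$ if and only if
\begin{equation}\label{eq:nsp}
R(h_S)<R(h_{S^c})\qquad\text{for all }h\in\ker A\setminus\{0\},\ |S|\le k.
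\end{equation}
Sufficiency is the triangle inequality, and necessity follows by comparing $x^*=h_S$ with $-h_{S^c}$.

\subsection{Group pursuit}

We first record a variant of an estimate of Carl and Pajor \cite{CP}. The proof uses Maurey's empirical method.

\begin{lemma}[Compression]\label{lem:comp}
Let $\Phi$ have $p\ge k$ columns, each of norm at most $\lambda$, and let $0<\eta\le\lambda$. If $m\ge64(\lambda/\eta)^2k\ln(3ep/k)$, then with probability at least $1-e^{-m/32}$,
\[
\sqrt k\,\|\Phi h\|\le\eta\|h\|_1\qquad\text{for all }h\in\ker(\Gamma\Phi).
\]
\end{lemma}

\begin{proof}
Put $r=\eta/\sqrt k$ and $V=\{\Phi h:\|h\|_1\le1,\ \|\Phi h\|=r\}$. By scaling, it suffices to show that $\ker\Gamma$ misses $V$.

Each $y\in V$ is the mean of a random vector whose values are $0$ or signed columns of $\Phi$. The average $\hat y$ of $k$ independent copies satisfies $\E\|\hat y\|^2\le r^2+\lambda^2/k\le2\lambda^2/k$. It takes values in a set $Y\ni0$, independent of $y$, with at most $\binom{2p+k}{k}\le(3ep/k)^k$ points. With the convention $0/0=0$,
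\[
(z,y)=\E_{\hat y}(z,\hat y)\le\lambda\sqrt{2/k}\,\max_{y'\in Y}(z,y'/\|y'\|).
\]
Hence $w(V/r)\le2(\lambda/\eta)\sqrt{k\ln(3ep/k)}\le\sqrt m/4$. Apply (T1) with $u=\sqrt m/4$.
\end{proof}

\begin{theorem}[Rigidity of the penalty]\label{thm:rigid}
Let $N$ be a norm on $\R^d$, $L>1$ and $0<\varepsilon<1$. There is $C=C(N,L,\varepsilon)$ such that, for every $k\ge2$, some matrix $A$ with $m\le Ck\ln k$ rows and $n\le k^C$ groups has the following properties.
\begin{enumerate}
\item[(i)] $L\|h_S\|_N\le\|h_{S^c}\|_N$ for all $h\in\ker A$ and $|S|\le k$.
\item[(ii)] Let $R$ be a separable penalty for which every $x^*$ with two active groups solves \eqref{eq:pursuit}, not necessarily uniquely. Then there is $t>0$ such that
\[
tN\le R_g\le(1+\varepsilon)L\,tN\qquad\text{for at least }(1-\varepsilon)n\text{ groups }g.
\]
\end{enumerate}
\end{theorem}

By (i), all penalties with $N\le R_g\le LN$ satisfy the hypothesis of (ii). The factor $L$ in (ii) therefore cannot be lowered.

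The idea is to arrange the groups in clusters and to build the columns from a pool of random vectors, called features. Two opposite dipoles in one cluster produce an average of features. A feature, in turn, can be reproduced by many weak dipoles, and we may choose their positions and orientation so that $R$ is small. Recovering the pair thus bounds the largest values of $R_g$ by the smallest ones.

\begin{proof}
Scale $N$ so that $N(u)\le\|u\|\le aN(u)$ for some $a\ge1$. Put $\delta=\varepsilon/(20L)$, and let $v_1,\dots,v_Q$ be a $\delta$-net, in the norm $N$, of the sphere $\{N=1\}$. For every seminorm $\psi$,
\begin{equation}\label{eq:net}
\psi\le(1-\delta)^{-1}\max_j\psi(v_j)\,N.
\end{equation}
Choose linear functionals $\phi_i$ with $|\phi_i|\le N$ and $\phi_i(v_i)=1$, and set $T_{ij}u=\phi_i(u)v_j$. Then $N(T_{ij}u)\le N(u)$ and $T_{ij}v_i=v_j$. Define
\begin{gather*}
F=\lceil48L/\delta\rceil,\qquad\kappa=\lceil4Q/\varepsilon\rceil,\qquad\beta=\frac{\varepsilon}{8Q},\qquad\gamma=\frac{\varepsilon}{20Q\kappa F},\\
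M=\lceil16/(\beta\gamma)\rceil,\qquad E=MQ^2+\kappa F,\qquad\omega=160\,aE^2\delta^{-1}\sqrt{d/\beta}.
\end{gather*}
None of these depends on $k$. Finally, let $q=C_0k$, where the integer $C_0\ge5F$ is chosen last. Below, ``with high probability'' refers to $C_0\to\infty$, uniformly in $k$.

\medskip\noindent\emph{Step 1: The labels.}
Take $q^{10}$ features and $\nu=q^{15}$ clusters of $\kappa$ groups each. Thus $n=\kappa\nu$, and we put $D=q^5$. Each cluster receives $M$ \emph{shared} labels of each type $(i,j)\in\{1,\dots,Q\}^2$, and each group receives $F$ \emph{own} labels. A cluster thus carries a list of $E$ labels. All labels are independent, uniformly random features, and they are counted with multiplicity. With high probability:
\begin{itemize}
\item[(L1)] Any $s\le q$ clusters carry at least $(E-7/4)s$ distinct features.
\item[(L2)] For each position in the list, each feature occurs in that position in at most $2D$ clusters.
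\item[(L3)] For each type and each set $\mathcal U$ of at least $\beta\nu$ clusters, all but at most $\gamma q^{10}$ features are shared labels of that type in at least $\beta D/2$ clusters of $\mathcal U$.
\end{itemize}
For (L1), expose the $Es$ labels in turn. Each repeats an earlier one with conditional probability at most $Eq^{-9}$. The failure probability is therefore at most
\[
\sum_{s\ge1}q^{15s}\,2^{Es}(Eq^{-9})^{7s/4}=\sum_{s\ge1}\big(2^EE^{7/4}q^{-3/4}\big)^s.
\]
Property (L2) fails with probability at most $Eq^{10}e^{-D/3}$.

If (L3) fails, some set $\mathcal B$ of at least $\gamma q^{10}$ features contains fewer than $M\beta D|\mathcal B|/2$ of the labels of that type in $\mathcal U$. For fixed $\mathcal U$ and $\mathcal B$, this count is binomial with mean at least $M\beta D|\mathcal B|\ge16\nu$. The event thus has probability at most $e^{-2\nu}$, and there are at most $Q^24^\nu$ choices of the type, $\mathcal U$ and $\mathcal B$.

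We need two consequences of (L1), for a set $U$ of at most $q/5$ features.
\begin{itemize}
\item[(L4)] At most $4|U|$ clusters carry two or more labels in $U$.
\item[(L5)] Among the own labels of any $r$ groups, the number that lie in $U$ exceeds the number of distinct features of $U$ they cover by at most $3r$.
\end{itemize}
Indeed, $s=4|U|+1$ clusters as in (L4) would carry at most $|U|+(E-2)s<(E-7/4)s$ features. For $r\le q$, the excess in (L5) is at most $7r/4$ by (L1). For $r>q$, split the groups into at most $2r/q$ sets of size at most $q$. The number of their own labels in $U$ is then at most $7r/4+2r|U|/q\le3r$.

\medskip\noindent\emph{Step 2: The matrix.}
Independently of the labels, call $\lfloor\varepsilon\nu/4\rfloor\ge\varepsilon\nu/5$ of the clusters \emph{loud} and the others \emph{quiet}. Put $\omega_c=\omega$ for loud clusters and $\omega_c=1$ for quiet ones.

Consider the Euclidean space with one block $\R^d$ for each cluster and one for each feature. We write $e_c\otimes u$ and $e_f\otimes u$ for the vector $u$ placed in a block. For a group $g$ in cluster $c$, set
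\[
\Phi_gu=\omega_c\,e_c\otimes u+\sum_{\text{shared labels }f\text{ of }c}e_f\otimes T_{ij}u+\frac{(1+\delta)L}{F}\sum_{\text{own labels }f\text{ of }g}e_f\otimes u,
\]
where $(i,j)$ is the type of the shared label. Let
\[
A=\Gamma\Phi,\qquad m=\lceil C_1k\ln q\rceil,
\]
with $\Gamma$ independent of the labels. Let $H_f$ be the span of the blocks of all clusters that carry $f$ and the blocks of all their labels. For a loud cluster $c$, let $a_c=A_gv_1$, where $g$ is its first group. For a suitable $C_1$, independent of $k$ and $C_0$, the following hold with high probability:
\begin{itemize}
\item[(A1)] $3E\sqrt{Fk}\,\|\Phi h\|\le\frac\delta4\|h\|_N$ for all $h\in\ker A$.
\item[(A2)] $\|\Gamma\xi\|\le4E\sqrt{dD}\,\|\xi\|$ for all features $f$ and all $\xi\in H_f$.
\item[(A3)] For every unit vector $y$, fewer than half of the loud clusters satisfy $|(y,a_c)|\le\omega/10$.
\end{itemize}
The $d\kappa q^{15}$ columns of $\Phi$ have norms bounded independently of $q$. So Lemma~\ref{lem:comp} gives (A1) and determines $C_1$.

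For large $C_0$ we have $m\le D$, and (L2) gives $\dim H_f\le2DE(E+1)d$. Thus (A2) follows from (T2) with $u=\sqrt D$ and a union bound over $f$.

For (A3), condition only on the columns of $\Gamma$ that belong to features. The vectors $a_c$ are then independent and identically distributed. Each $(y,a_c)$ has an independent Gaussian summand with standard deviation $\omega\|v_1\|\ge\omega$. Each slab in (A3) therefore has measure below $1/10$. Since $m/\nu\to0$, (T3) gives (A3).

Fix $C_0$ and a realization with all these properties. The stated bounds on $m$ and $n$ hold, and $\ker A\ne\{0\}$ because $m<n$.

\medskip\noindent\emph{Step 3: Proof of (i).}
Let $h\in\ker A$, and order the groups by decreasing $N(h_g)$. It suffices to treat the set $S$ of the first $k$ groups. Let $U$ be the set of their own labels, so $|U|\le Fk\le q/5$. Put $p_f=F^{-1}\sum h_g$, summed over all occurrences of $f$ as an own label of a group $g$.

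We follow the expander argument of \cite{BGIKS}. Among the own labels in $U$, mark the first occurrence of each feature. By (L5), the first $r$ groups have at most $3r$ unmarked own labels in $U$, for every $r$. Summation by parts shows that the sum of $N(h_g)$ over these unmarked labels is at most $3\|h\|_N$. The sum over all own labels in $U$ is at least $F\|h_S\|_N$. The triangle inequality therefore gives
\begin{equation}\label{eq:exp}
\sum_{f\in U}N(p_f)\ge\|h_S\|_N-\frac6F\|h\|_N.
\end{equation}

Let $\bar h_c=\sum_{g\in c}h_g$, and let $\mu_c\le E$ be the number of shared labels of $c$ in $U$. The feature blocks of $\Phi h$ give
\[
(1+\delta)L\sum_{f\in U}N(p_f)\le\sqrt{Fk}\,\|\Phi h\|+\sum_c\mu_cN(\bar h_c).
\]
By (L4), at most $4Fk$ clusters carry two or more labels in $U$. Since $\omega_c\bar h_c$ is a block of $\Phi h$, they contribute at most $2E\sqrt{Fk}\,\|\Phi h\|$ to the last sum. The other clusters have $\mu_c\le1$, and they do not meet $S$ because $F\ge2$. They contribute at most $\|h_{S^c}\|_N$. Using \eqref{eq:exp}, (A1) and $6(1+\delta)L/F\le\delta/4$, we obtain
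\[
(1+\delta)L\|h_S\|_N\le\|h_{S^c}\|_N+\tfrac\delta2\|h\|_N.
\]
As $(1+\delta)L-\delta/2\ge(1+\delta/2)L$, this proves (i).

\medskip\noindent\emph{Step 4: Most features are cheap.}
Let $R$ be as in (ii). Let $R_g^-$ and $R_g^+$ be the minimum and maximum of $R_g$ on $\{N=1\}$. We define two thresholds:
\begin{itemize}
\item $t$ is the smallest number such that at least $\varepsilon n/4$ groups in quiet clusters have $R_g^-\le t$.
\item $\tau$ is the smallest number such that at most $\varepsilon\nu/10$ clusters contain a group with $R_g^+>\tau$. The remaining clusters are called \emph{tame}.
\end{itemize}
At least half of the loud clusters are tame. By (A3), the absolutely convex hull of their vectors $a_c$ contains the ball of radius $\omega/10$. Hence the norm $|y|_R=\min\{R(x):Ax=y\}$ satisfies
\begin{equation}\label{eq:ball}
|y|_R\le10\,\tau\|y\|/\omega\qquad\text{for all }y\in\R^m.
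\end{equation}

At least $\varepsilon\nu/4-\varepsilon\nu/10\ge\varepsilon\nu/8$ clusters $c$ are quiet, tame and contain a group $g_c$ with $R_{g_c}^-\le t$. Round a minimizing direction of each $R_{g_c}$ to the net. By the pigeonhole principle, there are an index $i$ and a set $\mathcal U$ of at least $\beta\nu$ quiet clusters such that
\begin{equation}\label{eq:cheap}
R_{g_c}(v_i)\le t+\delta\tau\qquad\text{for all }c\in\mathcal U.
\end{equation}
Call a feature \emph{good} if, for every $j$, it is a shared label of type $(i,j)$ in at least $\beta D/2$ clusters of $\mathcal U$. By (L3), at most $Q\gamma q^{10}$ features are not good.

Fix a good feature $f$ and an index $j$, and let $\mathcal V\subset\mathcal U$ be the corresponding set of clusters. Put
\[
\xi=\frac1{|\mathcal V|}\sum_{c\in\mathcal V}\big(\Phi_{g_c}v_i-e_f\otimes v_j\big)\in H_f.
\]
In each summand, the subtraction cancels the term of one shared label $f$. What remains has norm at most $a(MQ^2+2L)\le aE$. If it is non-zero in a feature block $f'$, possibly with $f'=f$, then $c$ carries two labels in $\{f,f'\}$. By (L4), at most $8$ summands are non-zero in any one block. Consequently,
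\[
\|\xi\|\le aE\sqrt{8/|\mathcal V|}\le4aE/\sqrt{\beta D}.
\]
Now (A2) gives $\|\Gamma\xi\|\le16aE^2\sqrt{d/\beta}=\delta\omega/10$, so $|\Gamma\xi|_R\le\delta\tau$ by \eqref{eq:ball}. Together with \eqref{eq:cheap}, this yields $|\Gamma(e_f\otimes v_j)|_R\le t+2\delta\tau$. By \eqref{eq:net},
\begin{equation}\label{eq:feature}
|\Gamma(e_f\otimes u)|_R\le\frac{t+2\delta\tau}{1-\delta}N(u)\qquad\text{for all good }f\text{ and all }u\in\R^d.
\end{equation}

\medskip\noindent\emph{Step 5: Proof of (ii).}
Call a cluster good if all own labels of its groups are good. By (L2), at most $Q\gamma q^{10}\cdot2D\kappa F=\varepsilon\nu/10$ clusters are not good.

Take groups $g\ne g'$ in a good cluster. Let $x^*_g=u\neq0$ and $x^*_{g'}=-u$, with all other groups zero. The cluster term and the shared terms cancel in $\Phi x^*$. What remains is $(1+\delta)L/F$ times a sum of $2F$ vectors $\pm e_f\otimes u$ with $f$ good. By hypothesis $R(x^*)=|Ax^*|_R$, so \eqref{eq:feature} gives
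\begin{equation}\label{eq:pair}
R_g(u)+R_{g'}(u)\le2KN(u),\qquad K=\frac{1+\delta}{1-\delta}L(t+2\delta\tau).
\end{equation}
In particular $R_g^+\le2K$ in every good cluster, and the definition of $\tau$ gives $\tau\le2K$. Inserting this in the definition of $K$ yields $(1-6\delta L)K\le(1+\delta)Lt$. Hence
\[
\frac K{1-\delta}\le\frac{1+\varepsilon/20}{1-7\varepsilon/20}\,Lt\le(1+\varepsilon)Lt.
\]
By \eqref{eq:pair}, for each $j$ at most one group in a good cluster has $R_g(v_j)>K$. So, by \eqref{eq:net}, all but $Q$ of its groups satisfy $R_g\le(1+\varepsilon)LtN$.

It remains to count the exceptions. We discard these $Q$ groups per cluster, the groups in clusters that are not good, the groups in loud clusters, and the groups in quiet clusters with $R_g^-<t$. Their fractions are at most $\varepsilon/4$, $\varepsilon/10$, $\varepsilon/4$ and $\varepsilon/4$. All other groups satisfy both bounds in (ii).
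\end{proof}

\begin{corollary}[No weights recover all pairs]\label{cor:main}
Let $d\ge2$ and $1/\sqrt d<\rho<1$. There is $C=C(d,\rho)$ such that, for every $k\ge2$, some matrix $A$ with at most $Ck\ln k$ rows has the following properties.
\begin{enumerate}
\item[(i)] $\|h_S\|_1\le\rho\|h_{S^c}\|_1$ for all $h\in\ker A$ and all sets $S$ of at most $k$ groups. In particular, $\|x\|_1$ has order $k$.
\item[(ii)] For every weighted Group Lasso penalty, some $x^*$ with two active groups does not solve \eqref{eq:pursuit}.
\end{enumerate}
If $\rho\le1/\sqrt d$, no matrix has both properties.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rigid} with $N=\|\cdot\|_1$, $L=1/\rho$ and $\varepsilon$ so small that $(1+\varepsilon)L<\sqrt d$. If (ii) were false, some $W_g$ would satisfy $t\|u\|_1\le\|W_gu\|\le(1+\varepsilon)Lt\|u\|_1$ for all $u$. Averaging over $\sigma\in\{-1,1\}^d$ gives the contradiction
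\[
t^2d^2\le\E\|W_g\sigma\|^2=\sum_{i=1}^d\|W_ge_i\|^2<t^2d^2.
\]
If $\rho\le1/\sqrt d$, then (i) implies $\sum_{g\in S}\|h_g\|\le\sum_{g\notin S}\|h_g\|$. With $W_g=I$, every source with at most $k$ active groups then solves \eqref{eq:pursuit}.
\end{proof}

\subsection{The number of measurements}

We next determine how much of the order of an arbitrary separable penalty can be retained by the Group Lasso. The proof adapts Pisier's submultiplicativity argument for type constants \cite{Pis}.

\begin{theorem}[What suitable weights retain]\label{thm:pos}
There is $C=C(d)$ with the following property. If some separable penalty has order $k\ge2$ for $A$, then some weighted Group Lasso penalty has order
\[
\lfloor k(k/n)^C\rfloor\ge\lfloor ke^{-7Cm/k}\rfloor.
\]
\end{theorem}

Thus any matrix with properties (i) and (ii) of Corollary~\ref{cor:main} has $m>k\ln(k/2)/(7C)$ rows. Our construction is optimal up to a constant factor.

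\begin{proof}
Let $R$ have order $k$. By John's theorem we may change basis in each group so that $\|u\|\le R_g(u)\le\sqrt d\|u\|$. Put $P=\lceil16dn/k\rceil$. Let $\ell$ be the least integer with $(3/4)^\ell\le1/(8\sqrt d)$, and let $s=\lfloor k/P^\ell\rfloor$.

Split a null vector as $h=h'+h''$, where $h'$ consists of the $k$ groups with the largest $R_g(h_g)$. Then $R(h')\le R(h)/2$ by \eqref{eq:nsp}, and $\|h''\|^2\le R(h)^2/k$. Also, $R(x)\le\sqrt{dn}\|x\|$ for all $x$. For null vectors $h^1,\dots,h^P$ and independent random signs $\sigma_j$, it follows that
\[
\E R\Big(\sum_j\sigma_jh^j\Big)^2\le\Big(\tfrac12\sqrt P+\sqrt{dn/k}\Big)^2\sum_jR(h^j)^2\le\tfrac9{16}P\sum_jR(h^j)^2.
\]
A signed sum of $P^\ell$ null vectors is a sum of $P$ independent symmetric null vectors, each a signed sum of $P^{\ell-1}$. By induction, any $P^\ell$ null vectors with $R(h^j)=1$ satisfy
\begin{equation}\label{eq:type}
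\E R\Big(\sum_j\sigma_jh^j\Big)\le(3/4)^\ell P^\ell.
\end{equation}

Choose a maximal family of disjoint sets $S_j$, each of at most $s$ groups, for which there are null vectors with $R(h^j)=1$ and $R(h^j_{S_j})>(3/4)^\ell$. Jensen's inequality on each $S_j$ gives $\E R(\sum_j\sigma_jh^j)\ge\sum_jR(h^j_{S_j})$, and likewise for every subfamily. By \eqref{eq:type}, the family has fewer than $P^\ell$ members. Its union $H$ therefore has at most $k$ groups.

Let $R'$ be the penalty with $W_g=I/8$ for $g\in H$ and $W_g=\sqrt d\,I$ otherwise. Let $h\in\ker A$ with $R(h)=1$, and let $|S|\le s$. Maximality and \eqref{eq:nsp} give
\[
R'(h_S)\le\tfrac18+\sqrt d\,R(h_{S\setminus H})\le\tfrac14,\qquad R'(h)\ge R(h_{H^c})>\tfrac12.
\]
Hence $R'$ has order $s$.

By \eqref{eq:nsp}, no non-zero null vector is supported on $2k$ groups. So $n>2k$ and $m\ge2k$, and $P^\ell\le(n/k)^C$ for some $C=C(d)$. Finally, take one column $A_gu_g$ with $R_g(u_g)=1$ from each group. Applying (T4) to these columns, with $\lfloor k/2\rfloor\ge k/3$, gives $n/k\le2\cdot9^{3m/k}\le e^{7m/k}$.
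\end{proof}

For $d\ge3$, which includes the EEG case, both the polynomial loss in $n/k$ and the exponential loss in $m/k$ occur.

\begin{theorem}[Intermediate orders]\label{thm:sharp}
Let $d\ge3$. There is $C=C(d)$ such that, for all integers $2\le\ell\le k$, some matrix with at most $Ck\ln\ell$ rows and at most $k\ell^C$ groups has the following property. The penalty $\sum_g\|x_g\|_\infty$ has order $k$, but no weighted Group Lasso penalty has order $2\lceil40k/\ell\rceil$.
\end{theorem}

\begin{proof}
Let $A_0$ be given by Theorem~\ref{thm:rigid} with $N=\|\cdot\|_\infty$, $L=5/4$, $\varepsilon=1/10$ and $\ell$ in place of $k$. Replace each group $g$ by $s=\lceil40k/\ell\rceil$ copies $(g,i)$, and define
\[
z_g=\sum_ix_{g,i},\qquad(\Phi x)_{g,i}=x_{g,i}-z_g/s,\qquad Ax=(A_0z,\Gamma\Phi x).
\]
Choose $\Gamma$ by Lemma~\ref{lem:comp} with $\lambda=1$ and $\eta=1/(40d)$. The stated size bounds follow.

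Let $Ax=0$ and $|S|\le k$. Then $\|(\Phi x)_S\|_N\le\|x\|_N/40$. The $\ell$ largest groups of $z$ carry at most $\frac49\|z\|_N$, and every other group has $N(z_g/s)\le\|z\|_N/(\ell s)$. Since $\|z\|_N\le\|x\|_N$,
\[
\|x_S\|_N\le\big(\tfrac1{40}+\tfrac49+\tfrac1{40}\big)\|x\|_N.
\]
The factor is below $1/2$, so $\|\cdot\|_N$ has order $k$.

Given weights $W_{g,i}$, put $R_g(u)=s^{-1}\sum_i\|W_{g,i}u\|$. Let $\sigma$ have independent random signs in its first three coordinates and zeros elsewhere. By convexity and symmetry, $\E|(w,\sigma)|\ge\frac12(|w_1|+|w_2|+|w_3|)$ for every $w$. Since $R_g$ is an average of functions $|(w,\cdot)|$, we get
\[
\E R_g(\sigma)\ge\tfrac32\min_{i\le3}R_g(e_i).
\]
As $(1+\varepsilon)L<3/2$, no $R_g$ satisfies the conclusion of Theorem~\ref{thm:rigid}(ii). Hence there are a two-group source $z^*$ and a vector $z'$ with $A_0z'=A_0z^*$ and $R(z')<R(z^*)$. Spreading both evenly over the copies gives a source with $2s$ active groups and a cheaper vector with the same data.
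\end{proof}

\subsection{Group Lasso}

For a single source and small $\alpha$, it is shown in \cite{ENS} that a positive multiple of the source solves \eqref{eq:lasso}. For two sources this can fail for all weights, even if each dipole may have its own factor.

\begin{corollary}\label{cor:lasso}
Let $A$ be as in Corollary~\ref{cor:main}. For any injective weights $W_g$, there is a source $x^*$ with two active groups such that, for all $B$, $b$ and $\alpha>0$, no solution $\hat x$ of \eqref{eq:lasso} has $\hat x_g=\gamma_gx_g^*$ with $\gamma_g>0$ on both of these groups.
\end{corollary}

\begin{proof}
Let $R$ be the penalty. Choose a two-group source $x^*$ and a vector $x'$ with $Ax'=Ax^*$ and $R(x')<R(x^*)$. If $\hat x$ has the stated form, then for small $\theta>0$,
\[
R\big(\hat x+\theta(x'-x^*)\big)\le R(\hat x)-\theta R(x^*)+\theta R(x')<R(\hat x).
\]
The fidelity term is unchanged, so $\hat x$ is not a solution.
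\end{proof}

Some further hypothesis is therefore necessary. We close by showing that the one in \cite{ENS} is sufficient, which answers the question left open there. With $C_g=BA_g$, their assumption of disjoint group images for a set $J$ reads:
\begin{equation}\label{eq:disjoint}
\text{for every group }\tilde g,\text{ at most one }g\in J\text{ has }C_{\tilde g}^TC_g\ne0.
\end{equation}

\begin{proposition}[Disjoint groups]
Let $x^*$ be supported on a set $J$ satisfying \eqref{eq:disjoint}. Let $b=Ax^*$, $W_g=C_g$ and $\alpha>0$. Then \eqref{eq:lasso} is solved by $\hat x_g=\gamma_gx_g^*$, where $\gamma_g=1-\alpha/\|C_gx_g^*\|$ if $\|C_gx^*_g\|>\alpha$, and $\gamma_g=0$ otherwise.
\end{proposition}

\begin{proof}
The residual $r=BA(x^*-\hat x)$ is the sum over $g\in J$ of $r_g=(1-\gamma_g)C_gx_g^*$, and $\|r_g\|\le\alpha$. By \eqref{eq:disjoint}, at most one $r_g$ contributes to $(r,C_{\tilde g}u)$. Hence $(r,C_{\tilde g}u)\le\alpha\|C_{\tilde g}u\|$ for all $\tilde g$ and $u$.

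If $\gamma_{\tilde g}>0$, the contributing term is $r_{\tilde g}$, so equality holds for $u=\hat x_{\tilde g}$. If $\gamma_{\tilde g}=0$, this equality is trivial. Thus $(BA)^Tr$ is a subgradient of $\alpha\sum_g\|C_gx_g\|$ at $\hat x$, which is the optimality condition.
\end{proof}

\section{Conclusion}

For general lead field matrices with groups of size $d\ge2$, the single-source guarantee for the weighted Group Lasso cannot be extended to all pairs by any choice of injective weights. This remains so when the plain $\ell_1$ penalty recovers on the order of $m/\log m$ dipoles, and that order is the largest possible. The obstacle is the shape of the group norm: a matrix can require the very preference for certain orientations that the Group Lasso is designed to remove.

Our results concern uniform recovery, with weights that may depend on the matrix but not on the source. The constants are large, and we do not claim that anatomical head models behave like our examples. A two-source guarantee for such models must use more than the success of another separable penalty, for instance a quantitative margin, separation of the sources, or the structure of Poisson's equation.

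\end{document}
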